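\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\lineap}{\textsc{Lineap}}
\newcommand{\skeap}{\textsc{Skeap}}
\newcommand{\seap}{\textsc{Seap}}
\newcommand{\ins}{\textsc{Insert}}
\newcommand{\del}{\textsc{DeleteMin}}

\title{Lineap: A Scalable and Linearizable Distributed Priority Queue for Arbitrary Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present \lineap{}, a linearizable distributed priority queue (\emph{heap}) for arbitrary priorities of $O(\log n)$ bits on a fixed set of $n$ nodes.
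Suppose that each node issues up to $\Lambda$ requests per round.
For any $2\le b\le d\le n$, the protocol uses an overlay of degree $O(d)$ and messages of $O(\log n)$ bits, and w.h.p.\ it answers every request in $O(\log_b n)$ rounds with congestion $O(b+(\Lambda+\log b)\log_d n)$.
In particular, $O(\log n/\log\log n)$ rounds are possible with congestion $\widetilde O(\Lambda)$.
The protocols \skeap{} and \seap{} of Feldmann and Scheideler take $O(\log n)$ rounds, and they either restrict the number of priorities to a constant or do not preserve the order of a node's requests.
Linearizability holds in every asynchronous execution.
The performance bounds concern synchronous executions with polynomially many rounds and requests, a public random hash function, and requests that are independent of the random choices.
We also prove lower bounds.
On fixed overlays, with indivisible elements and congestion at least $\log n$, they match our trade-off between degree, congestion and time up to constant factors.
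The main tool is a reduction from $n$ arbitrary sequences of heap requests to one selection problem.
\end{abstract}

\section{Introduction}

A distributed heap lets many processes share a pool of prioritized items, such as jobs waiting for a worker, without any process having to store the pool or see all requests.
To sustain a high request rate, such a heap handles requests in batches.
This is easy if all insertions of a batch may be executed before its deletions.
It is harder if the order of each process's requests has to be respected: a process may alternate between insertions and deletions many times in one batch, and every deletion depends on what precedes it.

Feldmann and Scheideler~\cite{FS19} gave two scalable heaps with a runtime of $O(\log n)$ rounds.
\skeap{} is sequentially consistent, but it supports only a constant number of priorities, and its messages grow with the request rate.
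\seap{} supports arbitrary priorities with short messages, but it separates insertions from deletions and is only serializable.
They asked whether \seap{} can be made sequentially consistent, and whether a scalable heap can serve deletions in constant time.

We answer the first question positively, with the stronger guarantee of linearizability, and we reduce the runtime as well.
For the second question, we determine how fast a linearizable heap can be on a fixed overlay, for any degree and any congestion of at least $\log n$.
The starting point is that a process can execute its batch on a \emph{private} heap, provided that it first borrows the right \emph{number} of small elements from the shared one.
It does not matter which of the small elements it gets.
A single threshold determines all of these numbers, and the private executions can then always be interleaved into one correct execution.

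\subsection{Model}

We use the message passing model of~\cite{FS19} with a fixed set $V$ of $n$ nodes, where $n$ is larger than a suitable constant.
Nodes have private memory and communicate over an overlay network.
Every message is delivered exactly once, after a finite but unbounded delay and in no particular order.
Every node is also \emph{activated} again and again, which allows it to send messages on its own initiative.

The semantics of the heap must hold in this asynchronous setting.
Performance is measured in synchronous executions, where each node is activated once per \emph{round} and each message takes one round.
The \emph{congestion} is the largest number of messages that a node sends or receives in a round.
A node issues at most $\Lambda\ge1$ requests per round and need not wait for earlier answers.
The protocol does not know $\Lambda$.
Both $\Lambda$ and the lifetime of the heap are polynomial in $n$.

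For the performance bounds, the requests and their issue times are arbitrary but fixed independently of the protocol's random choices.
Like~\cite{FS19}, we use a public hash function $h$ and analyze it as a uniformly random function.
An event holds \emph{w.h.p.}\ if its probability is at least $1-n^{-c}$, where the constant $c$ can be made arbitrarily large at the expense of the constants in the bounds.
Logarithms are binary unless a base is given, and $\widetilde O$ hides factors polylogarithmic in $n$.

\subsection{Basic Notation}

Elements come from a totally ordered universe and take $O(\log n)$ bits each.
As in~\cite{FS19}, this covers priorities in $\{1,\dots,n^q\}$ for any constant $q$.
Ties are broken by the inserting node and a local counter, so all inserted elements are distinct.
Our protocol only copies and compares elements.
We regard $\bot$ as larger than every element, set $\min\emptyset=\bot$, and write $A^{\le x}=\{a\in A: a\le x\}$.

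The request $\ins(e)$ adds $e$ to the heap and is answered by an acknowledgment.
The request $\del()$ removes and returns the minimum, or returns $\bot$ if the heap is empty.

\begin{definition}\label{def:lin}
An execution is \emph{linearizable}~\cite{HW90} if its requests can be arranged in a sequence $\prec$ with the following properties.
\begin{enumerate}
\item[(1)] Executing the sequence on an initially empty sequential heap produces the given answers.
\item[(2)] The requests of each node appear in the order in which it issued them.
\item[(3)] If a request $o$ is answered before $o'$ is issued, then $o\prec o'$.
\end{enumerate}
Unanswered requests may be assigned an answer or left out.
\end{definition}

Property (1) is \emph{serializability}, and it implies the \emph{heap consistency} of~\cite[Definition~1.2]{FS19}.
Properties (1) and (2) together are \emph{sequential consistency}.
A heap with $m$ elements is \emph{fair} if every node stores $m/n$ of them in expectation.
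We treat fairness as a performance property and measure it between batches.

\subsection{Related Work}

The closest work is~\cite{FS19}, which builds on the distributed queue \textsc{Skueue}~\cite{FSS18}; see also Feldmann's thesis~\cite{Fel21}.
We know of no later improvement of its bounds in this model.
From \seap{} we keep the plan of collecting requests in batches, storing elements at random nodes, selecting a threshold, and matching elements to deletions by numbering both along a tree.

Random placement of heap elements goes back to Karp and Zhang~\cite{KZ93}.
Sanders~\cite{San98} combined it with a parallel version of the selection algorithm of Floyd and Rivest~\cite{FR75} to delete the $k$ smallest elements in one bulk operation.
H\"ubschle-Schneider, Sanders and M\"uller~\cite{HSM15} reduced the communication volume of such operations.
Our selection routine follows these algorithms, and what we add to it is an implementation with the degree and congestion that we need.
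A bulk operation consists only of insertions or only of deletions, so the problem of respecting $n$ mixed sequences does not arise there.

Atallah, Goodrich and Kosaraju~\cite{AGK94} studied how a PRAM can evaluate one prescribed sequence of heap operations.
In the sequential setting, the recent sync heap of Berendsohn, Gorbachev and Kozma~\cite{BGK26} evaluates a buffered sequence on an empty heap and uses the result to perform all its deletions at once.
Our dry runs use the same device, and Lemma~\ref{lem:dry} is a variant of that single-sequence idea.
The new step here is the interleaving of many sequences (Lemma~\ref{lem:merge} and Theorem~\ref{thm:batch}).
In shared memory, heaps have been combined with batching~\cite{AKS18} and with the elimination of insertion--deletion pairs~\cite{CMH14}, with one thread coordinating a batch.

Attiya and Welch~\cite{AW94} proved time bounds for sequentially consistent and linearizable queues and stacks in terms of message delays.
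Our bound in terms of congestion uses the classical connection between parallel time and bounded-depth circuits~\cite{SV84,BH89}.
Roughgarden, Vassilvitskii and Wang~\cite{RVW18} gave related bounds for machines with a strict limit on their fan-in.

\subsection{Our Contributions}

\begin{enumerate}
\item We reduce the execution of $n$ sequences of heap requests, each in its own order, to one selection and one unordered redistribution of elements (Section~\ref{sec:merge}).

\item We obtain the fair and linearizable heap \lineap{} (Sections~\ref{sec:select} and~\ref{sec:heap}).
For any integers $2\le b\le d\le n$, it has degree $O(d)$, and w.h.p.\ its runtime is $O(\log_b n)$ and its congestion is $O(b+(\Lambda+\log b)\log_d n)$.
Table~\ref{tab} lists some choices.
The reduction also makes \seap{} linearizable on its original overlay, with its original bounds (Appendix~\ref{app}).

\item We prove lower bounds for linearizable heaps (Section~\ref{sec:lower}).
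On a fixed overlay of degree $d$, the runtime is $\Omega(\log_d n)$, and if elements are indivisible the congestion is $\Omega(\Lambda\log_d n)$.
On any overlay, congestion $C$ and $O(\log n)$ bit messages force a runtime of $\Omega(\log n/\log(C\log n))$.
For $C\ge\log n$, \lineap{} meets these bounds simultaneously.
\end{enumerate}

It was suggested in~\cite[Section~6]{FS19} that constant time would need degree $\Omega(\sqrt n)$.
Our results show that degree $O(n^\varepsilon)$ and congestion $O(\Lambda+n^\varepsilon)$ suffice for every constant $\varepsilon>0$.
They also show that, for a linearizable heap with short messages on a fixed overlay, both must be $n^{\Omega(1)}$.
Unlike~\cite{FS19}, we do not treat nodes that join or leave.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Protocol & Semantics & Rounds & Congestion\\
\hline
\skeap{}~\cite{FS19} & seq.\ consistent & $O(\log n)$ & $\widetilde O(\Lambda)$\\
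\seap{}~\cite{FS19} & serializable & $O(\log n)$ & $\widetilde O(\Lambda)$\\
\hline
$b=d=2$ & linearizable & $O(\log n)$ & $O(\Lambda\log n)$\\
$b=d=\log n$ & linearizable & $O(\log n/\log\log n)$ & $O(\log n+\Lambda\log n/\log\log n)$\\
$d=n^\varepsilon$, $b=\min\{d,\Lambda+1\}$ & linearizable & $O(1+\log_{\Lambda+1}n)$ & $O(\Lambda)$\\
$b=d=n^\varepsilon$ & linearizable & $O(1)$ & $O(\Lambda+n^\varepsilon)$\\
\hline
\end{tabular}
\caption{Earlier heaps and four instances of \lineap{}, with parameters rounded up. \skeap{} supports a constant number of priorities and uses $O(\Lambda\log^2n)$ bit messages. All others support polynomially many priorities and use $O(\log n)$ bit messages.}
\label{tab}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We number the nodes $0,\dots,n-1$ and fix integers $2\le b\le d\le n$.
Let
\[
\ell=\lceil\log n\rceil,\qquad \delta=\lfloor\log d\rfloor,\qquad D=\lceil \ell/\delta\rceil,\qquad T=\lceil\log_b n\rceil .
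\]
Then $D=O(\log_d n)=O(T)$.
The overlay is the union of a de Bruijn network, an aggregation tree, and a mesh of trees that is described in Section~\ref{sec:select}.
Appendix~\ref{app} explains how to set it up.

\subsection{De Bruijn Network}

The \emph{labels} are the integers $0,\dots,2^\ell-1$.
Label $w$ is hosted by node $w\bmod n$, so a node hosts its own number and at most one other label.
A packet from node $s$ to node $t$ visits the labels
\[
w_i(s,t)=(t\bmod 2^i)\cdot2^{\ell-i}+\lfloor s/2^i\rfloor\qquad\text{for } i=0,\delta,\dots,(D-1)\delta,\ell .
\]
This path leads from $s$ to $t$ in exactly $D$ hops.
A hop between labels of the same host is a message from that host to itself.
Each hop shifts at most $\delta$ new bits into the label.
Hence all these paths together give a label at most $2\sum_{j=1}^{\delta}2^j\le4d$ neighbors.

\begin{definition}
A set of packets is a \emph{wave} if any two of them, with sources $s,s'$ and targets $t,t'$, satisfy $|s-s'|\ge|t-t'|\ge1$.
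\end{definition}

The next lemma is the classical packing argument for butterflies~\cite{Lei92}.

\begin{lemma}\label{lem:wave}
Two packets of a wave never occupy the same label after the same number of hops.
\end{lemma}
\begin{proof}
If $w_i(s,t)=w_i(s',t')$, then $\lfloor s/2^i\rfloor=\lfloor s'/2^i\rfloor$ and $t\equiv t'\pmod{2^i}$.
As $t\ne t'$, this gives $|s-s'|<2^i\le|t-t'|$, a contradiction.
\end{proof}

\subsection{Aggregation Tree}

To build a tree on an interval of nodes, make its first node the root, split the rest as evenly as possible into at most $b$ intervals, and recurse.
The \emph{aggregation tree} is this tree on $\{0,\dots,n-1\}$.
It has height at most $T$, and its root is called the \emph{anchor}.
In $O(T)$ rounds and with congestion $O(b)$, it supports broadcasts, sums, minima and maxima.
Since subtrees are intervals, an upward and a downward pass also give every node $v$ the prefix sum $\sum_{u<v}a_u$ of given numbers $a_u$.

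Our protocols are sequences of \emph{steps}.
The anchor opens a step by broadcasting its name and $O(1)$ parameters.
A node of depth $j$ passes the broadcast on and starts its task $T-j$ activations later.
Thus all nodes start in the same round if the execution is synchronous.
A node reports to its parent once its task is complete and its children have reported, and it continues to relay messages afterwards.
Messages carry the number of their step, and messages that arrive before the receiver has started that step are buffered.

Every step below takes $O(T)$ rounds in the worst case.
Let $c_0$ be an absolute constant such that $c_0T$ rounds always suffice.
The anchor opens the next step when the current one has been reported complete and $c_0T$ activations have passed since it was opened.
Consequently, steps take effect one after another in every execution, and in a synchronous execution each lasts exactly $c_0T$ rounds.

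\begin{lemma}\label{lem:route}
Suppose that a set of packets is divided into $M\ge1$ waves, and that every node knows $M$ and the waves of its own packets.
One step suffices to deliver all packets and return a reply to each.
Its congestion is $O(b+\min\{M,\lceil M/T\rceil D\})$.
\end{lemma}
\begin{proof}
The nodes launch $\lceil M/T\rceil$ waves per activation, in the order of the wave numbers.
Packets are forwarded on receipt, and replies retrace their paths.
A node's task is complete when it has all its replies.
In a synchronous execution this takes at most $T+2D$ rounds.
The packets of a wave move in lockstep, and so do their replies.
By Lemma~\ref{lem:wave}, a wave therefore causes $O(1)$ messages per node and round.
At most $\min\{M,(2D+1)\lceil M/T\rceil\}$ waves are under way in any round, and the tree adds congestion $O(b)$.
\end{proof}

\subsection{Moving Elements}

We move elements in two ways.
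In the $i$-th call of \textsc{Scatter}, every node has at most $L$ elements, and node $v$ sends its $j$-th element to node $(v+h(i,j))\bmod n$, where $h(i,j)\in\{0,\dots,n-1\}$.
For each $j$, the packets with $v+h(i,j)<n$ form a wave, and so do the others.
Thus Lemma~\ref{lem:route} applies with $M=\max\{1,2L\}$.

Call a fixed set of randomly placed elements \emph{scattered} if, for every node $v$ and every $j\ge 1$, any $j$ of the elements are all at $v$ with probability at most $n^{-j}$.
The case $j=1$ says that each location is uniform.
If the inputs of the calls of \textsc{Scatter} do not depend on $h$, then the elements placed by these calls are scattered.
Indeed, two elements that use the same hash argument go to different nodes, and elements that use different arguments are placed independently and uniformly.

\begin{lemma}\label{lem:load}
If $A$ is scattered, then w.h.p.\ every node holds at most $2|A|/n+O(\log n)$ elements of $A$.
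If moreover $|A|\le\sqrt n$, then w.h.p.\ every node holds $O(1)$ of them.
\end{lemma}
\begin{proof}
Assume $A\neq\emptyset$, let $\mu=|A|/n$, and let $Y$ count the elements of $A$ at a given node.
Then $E[\binom Yj]\le\mu^j/j!$.
If $Y\ge2\mu+j$, then $\binom Yj\ge(2\mu)^j/j!$, so Markov's inequality gives $\Pr[Y\ge2\mu+j]\le2^{-j}$.
It also gives $\Pr[Y\ge j]\le\mu^j$.
Choose $j=\Theta(\log n)$ for the first claim and a large constant $j$ for the second, and take a union bound over the nodes.
\end{proof}

In a call of \textsc{Transfer}, node $v$ offers $s_v$ elements and demands $k_v$, where $\sum_v s_v\le\sum_v k_v$.
Each node $v$ must receive exactly $k_v$ replies, each an offered element or a \emph{blank}, and each offered element must be delivered exactly once.

\begin{lemma}\label{lem:transfer}
\textsc{Transfer} takes a fixed number of steps.
Its congestion is $O(b+\min\{M,\lceil M/T\rceil D\})$, where $M=\max_v\max\{1,s_v,k_v\}$.
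\end{lemma}
\begin{proof}
Compute and broadcast $M$.
Use prefix sums to number the offered elements $0,1,\dots$ in the order of their nodes, and number the demands in the same way.
Send element $p$ to node $\lfloor p/M\rfloor<n$ in wave $p\bmod M$.
A node has at most $M$ elements, and they are numbered consecutively.
So the elements $j,j+M,j+2M,\dots$ have strictly increasing sources and consecutive targets, which means that they do form a wave.
In the next step, send demand $p$ to node $\lfloor p/M\rfloor$ in the same manner.
The reply is element $p$ if it exists and a blank otherwise.
Now apply Lemma~\ref{lem:route}.
\end{proof}

\section{Merging Local Heaps}\label{sec:merge}

This section contains the reduction on which \lineap{} rests.
It involves no communication.
The \emph{run} of a finite request sequence $\sigma$ from a set $G$ is its execution on a sequential heap that initially contains $G$.
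The \emph{states} of the run are the contents of that heap at the start and after each request.
Its \emph{answers} are the values returned by its deletions.
An \emph{interleaving} of sequences is a merge that preserves the order within each of them.

\subsection{Interleaving Runs}

\begin{lemma}\label{lem:merge}
For each $v\in V$, consider the run of a sequence $\sigma_v$ from a set $G_v$, and let $Z$ be a further set.
Assume that $Z$, the sets $G_v$ and the sets of inserted elements are pairwise disjoint.
Let $x$ be an element or $\bot$ such that
\begin{enumerate}
\item[(a)] $\min Z\ge x$,
\item[(b)] every answer of every run is at most $x$, and
\item[(c)] every run has a state whose minimum is at least $x$.
\end{enumerate}
Then the sequences have an interleaving whose run from $Z\cup\bigcup_vG_v$ gives every deletion the same answer as its own run does.
\end{lemma}
\begin{proof}
Cut each run at a state as in (c).
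Give each request a \emph{tag}, with the convention $\max\emptyset=-\infty$.
Before the cut, the tag is the largest answer from the start of the run up to and including this request.
After the cut, it is the largest answer from this request, inclusive, to the end of the run.
A \emph{block} is a maximal group of consecutive requests that have the same tag and lie on the same side of the cut.
The definition has two consequences.
\begin{itemize}
\item Before the cut, the tags of the blocks increase. A block with tag $z\ne-\infty$ \emph{begins} with a deletion that returns $z$. So the state just before it has minimum $z$.
\item After the cut, the tags of the blocks decrease. A block with tag $z\ne-\infty$ \emph{ends} with a deletion that returns $z$. So the state just after it has minimum at least $z$.
\end{itemize}

First execute all blocks that lie before a cut, in nondecreasing order of their tags.
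Then execute all other blocks in nonincreasing order of their tags.
Ties are broken arbitrarily, and blocks are not interrupted.
This is an interleaving.

We show by induction that the common heap is always the union of $Z$ and the current states of the individual runs.
Insertions preserve this.
Consider a deletion of $v$ whose own answer is $y$ and whose block has tag $z$, so that $y\le z\le x$.
Let $u\ne v$.
If the run of $u$ is at its cut, its state has minimum at least $x\ge y$.
Otherwise, in the first stage, it is just before a block with tag at least $z$, and in the second stage it is just after such a block.
In both cases its state has minimum at least $z\ge y$.
Also $\min Z\ge y$.
Hence the minimum of the union is $y$, and the deletion has the same answer and effect on the common heap as in the run of $v$.
\end{proof}

Taking $x=\bot$ and $Z=G_v=\emptyset$ gives the following.

\begin{corollary}\label{cor:private}
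If every node serves its requests from its own initially empty heap and never communicates, then every finite execution is sequentially consistent.
\end{corollary}

Such a heap is not fair and never passes a job to another node.
Sequential consistency alone is therefore a weak requirement for heaps, which is why we aim for linearizability.

\subsection{Dry Runs}

The \emph{dry run} of $\sigma$ is its run from $\emptyset$.
It tells a node how many elements to borrow in order to satisfy (b) and (c).

\begin{lemma}\label{lem:dry}
Let $R$ be the set of elements returned in the dry run of $\sigma$, and let $x$ be an element.
Let $k$ be the number of deletions whose dry answer is larger than $x$, including those that return $\bot$.
Let $G$ be any set of $k$ elements that are at most $x$ and are not inserted by $\sigma$.
Then the run of $\sigma$ from $G$ has a state with minimum larger than $x$, and its answers are exactly the elements of $G\cup R^{\le x}$.
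\end{lemma}
\begin{proof}
Let $A_t$ and $B_t$ be the states after $t$ requests in the runs from $\emptyset$ and from $G$.
By induction $A_t\subseteq B_t$, because if $\min B_t$ belongs to $A_t$, it is also $\min A_t$.
Call a deletion a \emph{miss} if its dry answer is larger than $x$.
We claim that
\begin{equation}\label{eq:miss}
|B_t^{\le x}|-|A_t^{\le x}|=\text{the number of misses after the first $t$ requests}.
\end{equation}
This holds for $t=0$, and an insertion changes neither side.
Suppose that request $t+1$ is a deletion.
If it is not a miss, then $\emptyset\neq A_t^{\le x}\subseteq B_t^{\le x}$, so both runs remove an element that is at most $x$.
If it is a miss, then $A_t^{\le x}=\emptyset$, while $B_t^{\le x}\ne\emptyset$ by~\eqref{eq:miss}.
Only the run from $G$ removes an element that is at most $x$, and both sides of~\eqref{eq:miss} drop by one.
This proves the claim, and it shows that all answers of the run from $G$ are at most $x$.

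Let $t$ be the position of the last miss, or $0$ if there is none.
Then $A_t^{\le x}=\emptyset$, and~\eqref{eq:miss} gives $B_t^{\le x}=\emptyset$.
This is the required state.
Finally, by~\eqref{eq:miss} and the inclusion, the two final states contain the same elements that are at most $x$.
So the run from $G$ has removed exactly $G\cup R^{\le x}$.
\end{proof}

\subsection{Results}

Let $H$ be the contents of a heap, and let each node $v$ have a sequence $\sigma_v$ with $K_v$ deletions.
Let $I$ be the set of all elements that these sequences insert, and let $R_v$ be the set of elements returned in the dry run of $\sigma_v$.
Define
\begin{equation}\label{eq:def}
\begin{gathered}
K=\sum_vK_v,\qquad U=H\cup\bigcup_vR_v,\\
X=\text{the $\min\{K,|U|\}$ smallest elements of $U$},\qquad k_v=K_v-|R_v\cap X|.
\end{gathered}
\end{equation}
Let $F$ consist of $K-|X|$ \emph{dummy} elements, which are larger than all real elements and smaller than $\bot$.
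Note that $0\le k_v\le K_v$ and $\sum_vk_v=|H\cap X|+|F|$.

\begin{theorem}\label{thm:batch}
Partition $(H\cap X)\cup F$ in any way into sets $G_v$ with $|G_v|=k_v$.
Answer the deletions of each $\sigma_v$ according to its run from $G_v$, reporting dummies as $\bot$.
Then some interleaving of the sequences, run from $H$, gives the same answers and ends in the state $(H\cup I)\setminus X$.
\end{theorem}
\begin{proof}
If $K=0$, every interleaving works.
Otherwise let $x=\max(X\cup F)$.
If $F\ne\emptyset$, then $X=U$, so in all cases $U^{\le x}=X$.
Hence $R_v^{\le x}=R_v\cap X$, and exactly $k_v$ dry answers of $\sigma_v$ are larger than $x$.
By Lemma~\ref{lem:dry}, the runs from the sets $G_v$ satisfy conditions (b) and (c) of Lemma~\ref{lem:merge}, and together they return exactly $X\cup F$.
Condition (a) holds for $Z=H\setminus X$.
We obtain an interleaving that gives the same answers when run from $H\cup F$, and which therefore ends in $(H\cup I)\setminus X$.
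In this run a dummy is returned only if no real element is present.
Running the same interleaving from $H$ thus turns the dummy answers into $\bot$ and changes no other answer.
\end{proof}

For example, write $\mathsf I_e$ for $\ins(e)$ and $\mathsf D$ for $\del()$, and let
\[
H=\{4,6,9\},\qquad \sigma_u=(\mathsf D,\mathsf I_1,\mathsf D,\mathsf I_3),\qquad \sigma_v=(\mathsf I_5,\mathsf D,\mathsf D,\mathsf I_2).
\]
Executing all insertions first would return $1,2,3,4$.
No interleaving does this, since its last request inserts $2$ or $3$.
The dry runs give $R_u=\{1\}$ and $R_v=\{5\}$, so $X=\{1,4,5,6\}$ and $k_u=k_v=1$.
If $u$ borrows $6$ and $v$ borrows $4$, then $u$ answers $6,1$ and $v$ answers $4,5$.
These answers arise from executing the first three requests of $v$, then all of $\sigma_u$, and then $\mathsf I_2$.

\section{Distributed $k$-Selection}\label{sec:select}

To find the set $X$, we adapt the sampling method of~\cite{FR75,San98}, which also underlies \textsc{KSelect} in~\cite{FS19}.

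\begin{theorem}\label{thm:select}
Let the nodes hold a set $U$ of polynomially many elements, and let the anchor know $|U|$ and $k\in\{1,\dots,|U|\}$.
\textsc{Select} terminates with probability $1$, and its output is always the $k$-th smallest element of $U$.
It uses $O(\log n)$ bit messages and takes $O(\log_bn)$ rounds w.h.p.
If $U$ is scattered, its congestion is $O(b)$ w.h.p.
\end{theorem}

Let $g=\lfloor\sqrt n\rfloor$ and $\Delta=g^{2/3}\ge2$.
The protocol maintains a set of $N$ \emph{candidates}, initially $U$, in which the wanted element has rank $k$.
Algorithm~\ref{alg:select} shows one iteration.
Iterations are repeated until an element is returned.

\begin{algorithm}[ht]
\caption{One iteration of \textsc{Select}}\label{alg:select}
\begin{algorithmic}[1]
\Statex \textbf{Phase 1}
\State Set $p=1$ if $N\le g$, and $p=g/(2N)$ otherwise
\State Sample each candidate with probability $p$, and compute the sample size $s$
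\State If $s=0$ or $s>g$, end the iteration
\Statex \textbf{Phase 2}
\State Compute the ranks within the sample $c_1<\dots<c_s$
\State If $p=1$, \Return $c_k$
\Statex \textbf{Phase 3}
\State Set $l=\lfloor pk-\Delta\rfloor$ and $r=\lceil pk+\Delta\rceil$
\State If the wanted element lies in $[c_l,c_r]$, drop the candidates outside and update $N$ and $k$
\end{algorithmic}
\end{algorithm}

\subsection{Phase 1: Sampling}

The anchor broadcasts $N$.
For each candidate, its holder draws an independent uniform \emph{coin} from $[0,1)$ and samples the candidate if the coin is less than $p$.
In the analysis we index coins by the call of \textsc{Select}, the iteration and the element, and not by the holder.

\subsection{Phase 2: Ranking the Sample}

A \textsc{Transfer} gives each node $i<s$ a copy $e_i$ of a different sample.
For $s\le i<g$, let $e_i$ be a blank.
We then compare all pairs on a mesh of trees~\cite{Lei92}.
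For $0\le i,j<g$, node $ig+j$ acts as cell $(i,j)$.
The cells of each row and of each column form a tree of arity $b$ and height at most $T$.
Node $i$ is linked to the roots of row $i$ and column $i$.
These edges add $O(b)$ to every degree.

Node $i$ broadcasts $e_i$ in row $i$ and in column $i$.
Cell $(i,j)$ computes $1$ if neither value is a blank and $e_j\le e_i$, and $0$ otherwise.
The sum over row $i$ is returned to node $i$, and for $i<s$ it is the rank of $e_i$.
This is one step with congestion $O(b)$.
The anchor can now fetch the sample of any given rank over the aggregation tree.

\subsection{Phase 3: Reducing Candidates}

If $l\notin\{1,\dots,s\}$ we put $c_l=-\infty$, and if $r>s$ we put $c_r=\bot$.
The anchor broadcasts both values and obtains the number $N_1$ of candidates smaller than $c_l$ and the number $N_2$ of candidates that are at most $c_r$.
If $N_1<k\le N_2$, only the candidates in $[c_l,c_r]$ are kept, and $(N,k)$ becomes $(N_2-N_1,k-N_1)$.
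Otherwise nothing changes.

\begin{lemma}\label{lem:shrink}
An iteration with $N>g$ leaves at most $9Ng^{-1/3}$ candidates w.h.p.
\end{lemma}
\begin{proof}
Let $Y_j$ be the number of samples among the $j$ smallest candidates.
Its mean is $pj\le g/2$, so a Chernoff bound gives $\Pr[|Y_j-pj|\ge\Delta/2]\le2\exp(-\Omega(g^{1/3}))$.
As $N$ is polynomial, w.h.p.\ $|Y_j-pj|<\Delta/2$ for all $j$.
Assume that this holds.
Then $0<s\le g$, and $l<Y_k\le s$.

Let $j_l$ be the rank of $c_l$ among the candidates, with $j_l=1$ if $l<1$.
If $l\ge1$, then $Y_{j_l}=l$, which gives $pk-2\Delta<pj_l<pk$.
If $l<1$, then $pk<\Delta+1$.
In both cases $k-2\Delta/p\le j_l\le k$.

Let $j_r$ be the rank of $c_r$, with $j_r=N$ if $r>s$.
If $r\le s$, then $Y_{j_r}=r$, which gives $pk<pj_r<pk+2\Delta$.
If $r>s$, then $pN<s+\Delta/2<pk+2\Delta$.
In both cases $k\le j_r\le k+2\Delta/p$.

So the test succeeds, and at most $4\Delta/p+1=8Ng^{-1/3}+1\le9Ng^{-1/3}$ candidates remain.
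\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
The test in Phase~3 keeps the wanted element at rank $k$, so the output is correct.
The number of candidates never grows, and by Lemma~\ref{lem:shrink} each iteration with $N>g$ divides it by $n^{\Omega(1)}$ w.h.p.
Hence the protocol terminates with probability $1$, and w.h.p.\ after $O(1)$ iterations of $O(1)$ steps each.
The samples are determined by $U$, $k$ and the coins, and a sample is transferred only if it has at most $\sqrt n$ elements.
If $U$ is scattered, Lemma~\ref{lem:load} shows that w.h.p.\ $M=O(1)$ in each \textsc{Transfer}, so its congestion is $O(b)$.
All other steps use only trees of arity $b$.
Each message contains $O(1)$ elements and counters.
\end{proof}

\section{Arbitrary Priorities}\label{sec:heap}

\lineap{} works in \emph{epochs}, which the anchor starts one after another.
Each node has a buffer for its new requests and a \emph{store} for its share of the heap.
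We write $H$ for the union of the stores at the start of an epoch and use the notation of~\eqref{eq:def}.
Algorithm~\ref{alg:heap} gives an overview.

\begin{algorithm}[ht]
\caption{One epoch of \lineap{}}\label{alg:heap}
\begin{algorithmic}[1]
\Statex \textbf{Phase 1}
\State Each node $v$ moves its buffered requests into a batch $\sigma_v$ and performs the dry run
\State Aggregate $K$, $|U|$ and $L=\max_v|\sigma_v|$
\Statex \textbf{Phase 2}
\State \textsc{Scatter} copies of all inserted elements, marking those in $\bigcup_vR_v$
\Statex \textbf{Phase 3}
\State If $X\ne\emptyset$, find $\max X$ with \textsc{Select} and broadcast it
\Statex \textbf{Phase 4}
\State Remove $X$ from the stores
\State \textsc{Transfer} the elements of $H\cap X$, where node $v$ demands $k_v$
\State Each node $v$ answers $\sigma_v$ by running it from the set it received
\end{algorithmic}
\end{algorithm}

\subsection{Protocol LINEAP}

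\subsubsection{Phase 1: Dry Runs}
When node $v$ starts the first step of the epoch, it closes its batch $\sigma_v$, which lists its buffered requests in the order of issue.
Later requests wait for the next epoch.
The node computes $K_v$ and $R_v$ locally, and the anchor obtains $K$, $L$ and $|U|=|H|+\sum_v|R_v|$.

\subsubsection{Phase 2: Storing Elements}
A copy of every element inserted in the batches is scattered and added to the receiver's store.
The copy carries the epoch number and a bit that tells whether the element was returned in a dry run.
Each node thus knows which elements of its store belong to $H$ and which belong to $U$.

\subsubsection{Phase 3: Finding the Threshold}
If $\min\{K,|U|\}=0$, the anchor announces that $X$ is empty.
Otherwise it calls \textsc{Select} on $U$ with this rank and broadcasts the result.
Every node $v$ can now identify the members of $X$ in its store and in $R_v$, and so it knows $k_v$.

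\subsubsection{Phase 4: Answering Requests}
All members of $X$ leave the stores.
Those in $H$ are offered in a \textsc{Transfer}.
The others are copies of elements that their inserting nodes will return themselves, and they are dropped.
Node $v$ demands $k_v$ replies and replaces each blank by a fresh dummy, which yields a set $G_v$.
It answers its requests according to the run of $\sigma_v$ from $G_v$, reporting dummies as $\bot$.
It then discards the final state of this run, whose elements are already in the stores.
The interleaving of Theorem~\ref{thm:batch} is needed only in the analysis and is never computed.

\subsection{Results}

\begin{theorem}\label{thm:main}
For all integers $2\le b\le d\le n$, \lineap{} implements a heap for arbitrary $O(\log n)$ bit elements on a fixed overlay of degree $O(d)$.
\begin{enumerate}
\item Every asynchronous execution is linearizable, and hence sequentially consistent and heap consistent. Every request is answered with probability $1$.
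\end{enumerate}
In synchronous executions of polynomial length, with a random hash function and requests that are independent of the random choices, the following also hold.
\begin{enumerate}
\setcounter{enumi}{1}
\item The heap is fair.
\item Every request is answered within $O(\log_bn)$ rounds w.h.p.
\item The congestion is $O(b+(\Lambda+\log b)\log_dn)$ w.h.p.
\item Messages have $O(\log n)$ bits.
\end{enumerate}
\end{theorem}

The three parts of the overlay have degrees $O(d)$, $O(b)$ and $O(b)$.
Every message consists of $O(1)$ elements, labels and polynomially bounded counters, which gives item~5.
The next lemmas prove the other items.

\begin{lemma}\label{lem:lin}
Every execution is linearizable, and every request is answered with probability $1$.
\end{lemma}
\begin{proof}
The results of the steps do not depend on message delays, once the batches are closed.
In particular, Phase~3 determines $X$ correctly, and Phase~4 produces a partition as in Theorem~\ref{thm:batch}.
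That theorem gives an interleaving of the batches that produces the protocol's answers when run from $H$.
It ends in $(H\cup I)\setminus X$, which is also the union of the stores at the end of the epoch.
Let $\prec$ be the concatenation of these interleavings over all epochs that reach Phase~4.
Property (1) of Definition~\ref{def:lin} follows by induction over the epochs.
Property (2) holds because the batches of a node are consecutive parts of its request sequence.

For property (3), suppose that $o$ is answered in epoch $i$ before $o'$ is issued.
Answers are given in Phase~4, and by then every node has closed its batch for epoch $i$.
So $o'$ can only belong to a later epoch, and $o\prec o'$.

Every step terminates, and \textsc{Select} terminates with probability $1$.
Hence every epoch does so too, and every request is eventually answered.
\end{proof}

The batches depend on the duration of earlier epochs.
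Before we use Lemma~\ref{lem:load}, we have to check that this does not correlate the elements with their locations.

\begin{lemma}\label{lem:indep}
In a synchronous execution, fix the requests and all coins of \textsc{Select}.
Then the starting round, the batches, the samples and the sets $H$, $U$ and $X$ of every epoch do not depend on $h$.
In particular, these sets are scattered.
\end{lemma}
\begin{proof}
Assume that the starting round and the set $H$ of an epoch do not depend on $h$, which is true of the first epoch.
All batches are closed a fixed number of rounds after the start, so they are determined.
They determine $U$, $X$ and the next set $(H\cup I)\setminus X$.
Together with the coins, they also determine the samples and the number of steps of the epoch.
Every step lasts exactly $c_0T$ rounds, wherever the elements are stored, so the next starting round is determined as well.
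The claim follows by induction.
In particular, the inputs of all calls of \textsc{Scatter} are independent of $h$.
\end{proof}

Thus every element of $H$ lies at a uniformly random node, which proves fairness.

\begin{lemma}
W.h.p., every request is answered within $O(\log_bn)$ rounds and the congestion is $O(b+(\Lambda+\log b)\log_dn)$.
\end{lemma}
\begin{proof}
An epoch consists of $O(1)$ steps and at most one call of \textsc{Select}, which uses fresh coins.
By Theorem~\ref{thm:select} and a union bound, w.h.p.\ each of the polynomially many epochs lasts $O(T)$ rounds.
A request is answered in the epoch in which it is issued or in the next one.
This proves the time bound.

By Lemma~\ref{lem:indep}, this event depends only on the coins.
Fix coins for which it holds.
Then $L=O(\Lambda T)$ in every epoch, so Phase~2 uses $M=O(\Lambda T)$ waves.
The samples are scattered, so Phase~3 has congestion $O(b)$ w.h.p., as in the proof of Theorem~\ref{thm:select}.
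In Phase~4 a node demands $k_v\le L$ replies.
The set $H\cap X$ is scattered and has at most $K\le nL$ elements, so by Lemma~\ref{lem:load} a node offers at most $2L+O(\log n)$ of them w.h.p.
In Phases~2 and~4 we therefore have $M=O(\Lambda T+\log n)$.
Since $(\log n)/T\le\log b$, this gives $\lceil M/T\rceil=O(\Lambda+\log b)$.
Lemmas~\ref{lem:route} and~\ref{lem:transfer} and a union bound over the epochs yield congestion $O(b+(\Lambda+\log b)D)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The bounds in this section hold even for synchronous protocols with shared randomness, and they do not assume fairness.
Let $\tau,C\ge1$ be integers, with $\tau$ polynomial in $n$.
Call an execution \emph{good} if it is linearizable, has congestion at most $C$, and answers each request issued in a round $t$ by round $t+\tau$.

\begin{theorem}\label{thm:lower}
Consider a heap protocol whose execution is good with probability at least $2/3$ for every fixed request schedule of polynomial length and injection rate at most $\Lambda$.
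\begin{enumerate}
\item If messages travel only along the edges of a fixed graph of maximum degree $d$, where $2\le d\le n$, then $\tau=\Omega(\log_dn)$.
\item Suppose in addition that elements are indivisible: a returned element must have been carried from its inserting node by a chain of messages, each of which holds $O(1)$ elements. Then $C=\Omega(\Lambda\log_dn)$.
\item If messages have $O(\log n)$ bits, then $\tau=\Omega(\log n/\log(C\log n))$, even if any two nodes may communicate directly.
\end{enumerate}
\end{theorem}

For the first two parts, note that at most $d^{r+1}$ nodes lie within distance $r$ of a node.

\begin{proof}[Proof of part 1]
Let $u\ne v$ be nodes.
Compare two schedules in which $v$ issues a deletion in round $\tau+2$.
In one, $u$ inserts an element in round $1$, and in the other there is no further request.
For some choice of the random bits both executions are good.
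By round $2\tau+2$, node $v$ then returns the element in one of them and $\bot$ in the other.
So $v$ is within distance $2\tau+1$ of $u$.
As $v$ was arbitrary, $n\le d^{2\tau+2}\le d^{4\tau}$.
\end{proof}

\begin{proof}[Proof of part 2]
Let $W=n\Lambda$.
For $n\tau$ rounds, every node inserts $\Lambda$ elements per round, where node $u$ uses the priorities in $(uW\tau,(u+1)W\tau]$.
After $\tau+1$ idle rounds, every node issues $\Lambda$ deletions per round for $n\tau$ rounds, which we number $1,\dots,n\tau$.
Consider a good execution.
All insertions precede all deletions in $\prec$, so the $j$-th deletion in $\prec$ returns priority $j$.

A deletion of round $t$ comes after all those of rounds up to $t-\tau-1$ and before all those of rounds from $t+\tau+1$ on.
Its answer therefore lies in $(W(t-\tau-1),W(t+\tau)]$.
It can be an element of $u$ only if $(u-1)\tau<t\le(u+2)\tau$.
Hence any one node returns at most $3\tau\Lambda$ of the $n\tau\Lambda$ elements of $u$.

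Let $r=\max\{1,\lfloor\log_d(n/6)\rfloor\}=\Omega(\log_dn)$.
At most $n/6$ nodes have distance less than $r$ from $u$, and together they return at most half of its elements.
Each of the others travels at least $r$ hops.
Summing over $u$, elements make at least $n^2\tau\Lambda r/2$ hops.
The execution lasts $O(n\tau)$ rounds and so contains $O(n^2\tau C)$ messages.
Thus $C=\Omega(\Lambda r)$.
\end{proof}

The \emph{average sensitivity} of $f:\{0,1\}^n\to\{0,1\}$ is the expected number of coordinates of a uniform input whose flipping changes $f$.
We use Boppana's theorem~\cite{Bop97} (see also~\cite[Chapter~4]{OD14}): if $f$ has an unbounded fan-in AND/OR/NOT circuit of size $S\ge2$ and depth $t$, then its average sensitivity is at most $(c\log S)^{t}$ for an absolute constant $c$.

\begin{proof}[Proof of part 3]
We may assume $\tau\le\log n$ and $C\le n$, as the claim is trivial otherwise.
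For $z\in\{0,1\}^n$ consider the following schedule.
In round $1$, each node $v$ inserts priority $v+1$.
In round $\tau+2$, each node $v$ with $z_v=1$ issues a deletion.
In round $2\tau+3$, node $0$ issues a deletion.
In a good execution this last request returns $1+\sum_vz_v$, or $\bot$ if the sum is $n$.
So node $0$ knows the parity of $z$ by round $3\tau+3$.
By averaging, we can fix the random bits so that the execution is good for at least $2/3$ of all $z$.

Truncate the protocol as follows.
In each round a node sends only its first $C$ messages, and it receives only the first $C$ addressed to it, ordered by sender and position.
Good executions are unaffected, so node $0$ computes a function $f$ that agrees with parity on at least $2/3$ of the inputs.
For each coordinate, $f$ agrees with parity both before and after flipping it with probability at least $1/3$.
Thus $f$ has average sensitivity at least $n/3$.

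The view of node $v$ consists of $z_v$ and the messages it has received, with their senders and rounds.
It can be encoded in $B=\Theta(C\tau\log n)$ bits.
Each bit of an outgoing message, and the predicate that this message is addressed to a given node, is a function of one view and so has a DNF with at most $2^B$ terms.
There are $nC$ message slots in a round.
A bit of the $j$-th message received by a node $w$ is an OR over the at most $(nC)^C$ choices of $j$ slots.
Each term is an AND which checks that these are exactly the first $j$ slots addressed to $w$, and that the bit is set in the last of them.
One round can therefore be simulated in constant depth and size $2^{O(B)}$.
The output is a function of the last view of node $0$, so $f$ has a circuit of depth $O(\tau)$ and size $2^{O(B)}$.
Boppana's theorem gives $n/3\le O(B)^{O(\tau)}$, and $B=O(C\log^2n)$ completes the proof.
\end{proof}

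\begin{corollary}\label{cor:tight}
Let $2\le d\le n$ and $C\ge\log n$.
Consider linearizable heaps with indivisible elements and $O(\log n)$ bit messages on fixed overlays of degree $O(d)$.
Congestion $O(C)$ with polynomial runtime is achievable if and only if $C=\Omega(\Lambda\log_dn)$.
In that case the optimal runtime is $\Theta(\log_dn+\log_Cn)$.
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}, since $\log(C\log n)\le2\log C$.
For the upper bound, apply Theorem~\ref{thm:main} with $b=\min\{d,C\}$ and note that $\log b\cdot\log_dn\le\log n\le C$.
\end{proof}

\section{Conclusion}

One selection per batch suffices to make a distributed heap linearizable, however often the nodes alternate between insertions and deletions.
Under the assumptions of Corollary~\ref{cor:tight}, the resulting protocol has optimal runtime and congestion for every degree.

Several questions remain.
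For congestion below $\log n$, our bounds do not always match.
Our performance analysis does not cover clients that adapt their requests to the placement of elements, and it would be interesting to know whether a deterministic protocol can achieve the same trade-off.
Finally, the sublogarithmic bounds use consecutively numbered nodes, and we leave open how cheaply they can be maintained when nodes join and leave.

\begin{thebibliography}{CMH14}
\small

\bibitem[AGK94]{AGK94} M.~J. Atallah, M.~T. Goodrich and S.~R. Kosaraju. Parallel algorithms for evaluating sequences of set-manipulation operations. \emph{J. ACM} 41(6), 1994.

\bibitem[AKS18]{AKS18} V.~Aksenov, P.~Kuznetsov and A.~Shalyto. Parallel combining: Benefits of explicit synchronization. \emph{OPODIS}, 2018. arXiv:1710.07588.

\bibitem[AW94]{AW94} H.~Attiya and J.~L. Welch. Sequential consistency versus linearizability. \emph{ACM Trans. Comput. Syst.} 12(2), 1994.

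\bibitem[BGK26]{BGK26} B.~A. Berendsohn, E.~Gorbachev and L.~Kozma. The sync heap: Delete first, ask questions later. arXiv:2608.07134, 2026.

\bibitem[BH89]{BH89} P.~Beame and J.~H{\aa}stad. Optimal bounds for decision problems on the CRCW PRAM. \emph{J. ACM} 36(3), 1989.

\bibitem[Bop97]{Bop97} R.~B. Boppana. The average sensitivity of bounded-depth circuits. \emph{Inf. Process. Lett.} 63(5), 1997.

\bibitem[CMH14]{CMH14} I.~Calciu, H.~Mendes and M.~Herlihy. The adaptive priority queue with elimination and combining. \emph{DISC}, 2014. arXiv:1408.1021.

\bibitem[Fel21]{Fel21} M.~Feldmann. \emph{Algorithms for Distributed Data Structures and Self-Stabilizing Overlay Networks}. Dissertation, Paderborn University, 2021.

\bibitem[FR75]{FR75} R.~W. Floyd and R.~L. Rivest. Expected time bounds for selection. \emph{Commun. ACM} 18(3), 1975.

\bibitem[FS19]{FS19} M.~Feldmann and C.~Scheideler. Skeap \& Seap: Scalable distributed priority queues for constant and arbitrary priorities. \emph{SPAA}, 2019. Numbering refers to arXiv:1805.03472.

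\bibitem[FSS18]{FSS18} M.~Feldmann, C.~Scheideler and A.~Setzer. Skueue: A scalable and sequentially consistent distributed queue. \emph{IPDPS}, 2018. arXiv:1802.07504.

\bibitem[HSM15]{HSM15} L.~H\"ubschle-Schneider, P.~Sanders and I.~M\"uller. Communication efficient algorithms for top-$k$ selection problems. arXiv:1502.03942, 2015.

\bibitem[HW90]{HW90} M.~P. Herlihy and J.~M. Wing. Linearizability: A correctness condition for concurrent objects. \emph{ACM Trans. Program. Lang. Syst.} 12(3), 1990.

\bibitem[KZ93]{KZ93} R.~M. Karp and Y.~Zhang. Randomized parallel algorithms for backtrack search and branch-and-bound computation. \emph{J. ACM} 40(3), 1993.

\bibitem[Lei92]{Lei92} F.~T. Leighton. \emph{Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes}. Morgan Kaufmann, 1992.

\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

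\bibitem[RVW18]{RVW18} T.~Roughgarden, S.~Vassilvitskii and J.~R. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). \emph{J. ACM} 65(6), 2018.

\bibitem[San98]{San98} P.~Sanders. Randomized priority queues for fast parallel access. \emph{J. Parallel Distrib. Comput.} 49(1), 1998.

\bibitem[SV84]{SV84} L.~Stockmeyer and U.~Vishkin. Simulation of parallel random access machines by circuits. \emph{SIAM J. Comput.} 13(2), 1984.

\end{thebibliography}

\appendix

\section{Using the Overlay of SEAP}\label{app}

\seap{} runs on a linearized de Bruijn network.
In this appendix only, we use the following results of~\cite{FS19}.
All of them use $O(\log n)$ bit messages, and the time and congestion bounds hold w.h.p.
\begin{itemize}
\item The network contains an aggregation tree of height $O(\log n)$ and a fair distributed hash table whose \textsc{Put} and \textsc{Get} operations take $O(\log n)$ rounds (Lemma~2.2 there).
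\item \textsc{KSelect} finds the element of a given rank among polynomially many randomly placed elements in $O(\log n)$ rounds with congestion $\widetilde O(1)$ (Theorem~4.2 there).
\item With $O(\Lambda\log n)$ requests per node, each of the two phases of \seap{} takes $O(\log n)$ rounds with congestion $\widetilde O(\Lambda)$ (Lemmas~5.3--5.5 there). The insertion phase stores the new elements under random keys. The deletion phase selects a threshold, numbers the selected elements and the demands along the tree, and matches equal numbers through the hash table.
\end{itemize}

Our overlay can be set up once from this network.
The nodes count and number themselves along the tree, after which each can compute the numbers of its $O(d)$ neighbors.
For each neighbor $j$, node $i$ puts its identifier under the key $(i,j)$ and gets the identifier stored under $(j,i)$.

One can also keep the original network and change only what is computed on it.

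\begin{corollary}
On the overlay of~\cite{FS19} with a fixed set of nodes, \seap{} can be made linearizable while keeping its random placement of elements and its $O(\log n)$ bit messages.
For requests independent of the random choices, the runtime remains $O(\log n)$ and the congestion remains $\widetilde O(\Lambda)$ w.h.p.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:heap}, and end each phase with an aggregation of acknowledgments.
For Phase~2, use the insertion phase of \seap{}, with the epoch number and the mark attached to each element.
For Phase~3, apply \textsc{KSelect} to $U$, verify the rank of its result by one count, and repeat if it is wrong.
For Phase~4, use the numbering and matching of the deletion phase, with the epoch number included in the hash keys.
The numbered elements are those of $H\cap X$, and node $v$ receives $k_v$ positions.
A position beyond $|H\cap X|$ stands for a blank and causes no \textsc{Get}.

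This produces a partition as in Theorem~\ref{thm:batch}, so linearizability follows as in Lemma~\ref{lem:lin}.
For the cost, let the anchor wait at least $c\log n$ activations between the starts of epochs, where $c$ is a sufficiently large constant.
As long as every epoch finishes within this time, the batches have length $O(\Lambda\log n)$ and are closed in rounds that do not depend on the keys of the elements.
The sets $U$ and $X$ defined by these batches are thus independent of the keys.
Moreover, $|H\cap X|\le K$ and $k_v\le K_v$.
So an epoch makes the same calls as the two phases of \seap{}, on randomly placed inputs that are no larger, plus $O(1)$ aggregations.
The cited bounds and a union bound over the epochs give the claim.
\end{proof}

\end{document}
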